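# Understanding Batched Track-and-Stop with Switching Constraints: A Short Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-arm identification algorithms tend to change arms at almost every play, which is impractical when changes are costly. Mwai, Malekipirbazari and Johansson limit switching by playing batches that contain few distinct arms, and their main theorem bounds the expected number of batches as the error probability vanishes. We give a short, self-contained proof of this theorem. The only property of the batch selection rule that we use is that it never plays an arm already ahead of its target. A single inequality on the play counts then shows both that the estimates become accurate and that the stopping statistic grows at the optimal rate. No convergence of arm proportions is needed, and the only concentration inequality is Chernoff's bound for i.i.d. averages. The proof also removes the factor $\alpha$ from the original bound and covers more selection rules and thresholds.

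## 1 Introduction

An experimenter comparing treatments or production settings often pays for each change from one option to another. Switching has long been studied in regret minimization [4, 10]. For fixed-confidence pure exploration, Mwai et al. [7] control it by planning plays in batches of fixed size, each using only a few arms. They propose two algorithms, Sparse Batch Configurations (SBC) and Sparse Projected Batch (SPB) C-Tracking, and bound the expected stopping batch of both [7, Theorem 2].

Their proof analyzes the optimization problem behind each selection rule, bounds the tracking error by two inductions, and deduces that the arm proportions converge. It then appeals to the analysis of Track-and-Stop by Garivier and Kaufmann [5], which relies on uniqueness and continuity of the optimal allocation.

Other analyses exist for the unbatched problem. Degenne and Koolen [2] replace continuity of the allocation by upper hemicontinuity and convexity. For Gaussian arms, Qin et al. [9] and Lattimore and Szepesvári [6, Chapter 33] use an integrable random time after which estimates and proportions are accurate. Closest to our argument, Poiani et al. [8], following Degenne et al. [3], avoid convergence of proportions by adding up the information contributed by each round. We borrow both the random time and this summation, and combine them so that no error terms have to be summed.

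**Main contributions.** **1)** We isolate a sign condition on batch selection, and verify it for SBC and SPB with one exchange argument (Section 4.1). **2)** We prove the upper bound of [7], with constant $1$ in place of $\alpha$, for every rule that meets this condition (Section 4.2). The full proof is in Appendices A–B and invokes no result from the bandit literature.

## 2 Problem Formulation

There are $K\ge2$ arms. As in [5], whose model [7] adopts, rewards come from a one-parameter exponential family with densities $e^{\theta x-A(\theta)}$, where $\theta$ ranges over an open interval. The means range over an open interval $I$, and the natural parameter $\theta(x)$ is continuous and increasing in the mean $x$. The KL-divergence

$$d(x,y)=(\theta(x)-\theta(y))\,x-A(\theta(x))+A(\theta(y)) \tag{1}$$

is nonnegative and continuous on $I^2$. Gaussian arms with known variance give $I=\mathbb R$.

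The vector of means is $\mu\in I^K$. We draw all rewards independently in advance, so that the $n$-th play of arm $a$ reveals $X_{a,n}$. Write $\bar X_{a,n}$ for the average of $X_{a,1},\dots,X_{a,n}$.

A batch consists of $B\ge1$ plays with at most $s\ge0$ switches. It is described by a configuration in

$$\mathcal C=\Big\{c\in\mathbb N^K:\ \sum_a c_a=B,\ \ \|c\|_0\le s+1\Big\},$$

where $c_a$ counts the plays of arm $a$ and $\|c\|_0$ counts the nonzero coordinates. After $b$ batches, $N(b)$ is the vector of play counts and $\hat\mu_b$ is the vector of empirical means, so $\hat\mu_{b,a}=\bar X_{a,N_a(b)}$. The learner wants to stop after few batches and name the best arm with probability at least $1-\delta$.

We write $\Sigma^K$ for the probability simplex and $\|\cdot\|$ for the maximum norm. Inequalities between vectors hold coordinatewise.

## 3 The Characteristic Number of Batches

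For $\nu\in I^K$, let $\mathrm{Alt}(\nu)=\{\lambda\in I^K:\arg\max_a\lambda_a\ne\arg\max_a\nu_a\}$. The information in an allocation $w\in\mathbb R_+^K$ is

$$F(w,\nu)=\inf_{\lambda\in\mathrm{Alt}(\nu)}\sum_a w_a\,d(\nu_a,\lambda_a).$$

This is an infimum of linear functions of $w$ with nonnegative coefficients. Hence, for finitely many $w^{(i)}\in\mathbb R_+^K$,

$$N\ge B\sum_i w^{(i)}\quad\Longrightarrow\quad F(N,\nu)\ge B\sum_iF(w^{(i)},\nu). \tag{2}$$

The characteristic times in plays [5] and in batches [7] are given by

$$T^*(\mu)^{-1}=\sup_{w\in\Sigma^K}F(w,\mu),\qquad T^*_{bc}(\mu)^{-1}=\sup_{p}F\Big(\sum_{c\in\mathcal C}p_c\,c,\ \mu\Big),$$

where $p$ ranges over probability distributions on $\mathcal C$.

**Observation 1.** *Every allocation is realizable by a mixture of configurations, and $T^*_{bc}(\mu)=T^*(\mu)/B$.*

Indeed, $\mathcal C$ lies in $B\Sigma^K$ and contains its vertices, the single-arm batches. Its convex hull is therefore $B\Sigma^K$ (see also [7, Section 4]). Dividing the lower bound of [5] by $B$ now gives the following benchmark, which our proof does not use.

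**Theorem 1** ([5, 7]). *Let $\delta\in(0,1/2)$. If a batched algorithm identifies the best arm with probability at least $1-\delta$ whenever that arm is unique, then on each such instance its stopping batch satisfies*

$$\mathbb E[\beta]\ge T^*_{bc}(\mu)\,\mathrm{kl}(\delta,1-\delta).$$

Here $\mathrm{kl}$ is the Bernoulli divergence, and $\mathrm{kl}(\delta,1-\delta)\sim\log(1/\delta)$ as $\delta\to0$.

## 4 Tracking Algorithms

We recall the algorithms of [7]. Let $w^*(\nu)$ be any maximizer of $F(\cdot,\nu)$ on $\Sigma^K$. For $0<\epsilon\le1/K$, let $w^\epsilon(\nu)$ be an $L_\infty$-projection of $w^*(\nu)$ onto $\{w\in\Sigma^K:\min_aw_a\ge\epsilon\}$. Set $\epsilon_i=1/K$ if $iB<3K^2$, and $\epsilon_i=(K^2+iB)^{-1/2}/2$ otherwise. The *target* and the *deficit* for batch $b$ are

$$\bar w(b)=B\sum_{i=0}^{b-1}w^{\epsilon_i}(\hat\mu_i),\qquad \Delta(b)=\bar w(b)-N(b-1).$$

The deficits sum to $B$. The targets satisfy

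$$\bar w_a(b)\ \ge\ \sum_{i=0}^{b-1}\frac{B}{2\sqrt{K^2+iB}}\ \ge\ \int_0^{bB}\frac{dt}{2\sqrt{K^2+t}}\ \ge\ \sqrt b-K. \tag{3}$$

### 4.1 Selecting Batches from Deficits

A selection rule turns $\Delta=\Delta(b)$ into the configuration $c\in\mathcal C$ played in batch $b$.

**SBC C-Tracking.** Choose any $c\in\mathcal C$ that minimizes $\sum_a(\Delta_a-c_a)_+$.

**SPB C-Tracking.** Let $x$ be a Euclidean projection of $\Delta_+/\sum_a(\Delta_a)_+$ onto $\{x\in\Sigma^K:\|x\|_0\le s+1\}$. Round $Bx$ down, and give the leftover plays, one each, to the coordinates with the largest fractional parts.

Call a selection rule *admissible* if it only plays arms with nonnegative deficit:

$$c_a>0\quad\Longrightarrow\quad\Delta_a\ge0.$$

**Proposition 1.** *SBC and SPB C-Tracking are admissible, however ties are broken.*

The proof is in Appendix B.

**Stopping rule.** Let $\hat m_{a,a'}$ be the average of $\hat\mu_{b,a}$ and $\hat\mu_{b,a'}$ with weights $N_a(b)$ and $N_{a'}(b)$. Chernoff's stopping rule [1, 5], as written in [7], uses

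$$Z_b=\max_a\min_{a'\ne a}\Big[N_a(b)\,d(\hat\mu_{b,a},\hat m_{a,a'})+N_{a'}(b)\,d(\hat\mu_{b,a'},\hat m_{a,a'})\Big] \tag{4}$$

and stops at

$$\beta_\delta=\inf\{b\ge1:Z_b>\log(\rho(bB)/\delta)\},$$

where $\rho$ is a fixed positive function. We use only the term of Eq. (4) in which $a$ is the empirical leader, so the signed statistic of [5] is covered too.

If an arm is unplayed, the leader is tied, or an empirical mean is outside $I$, any convention for $w^*(\hat\mu_b)\in\Sigma^K$ and $Z_b$ is allowed. The pseudocode of [7] advances its counter before testing. This adds one to $\beta_\delta$ and replaces $\rho(t)$ by $\rho(t+B)$, neither of which affects the result below.

### 4.2 Bounding the Expected Stopping Batch

**Theorem 2.** *Let $\mu\in I^K$, $B\ge1$ and $s\ge0$, and suppose that $\limsup_{t\to\infty}t^{-1}\log\rho(t)\le0$. For every admissible selection rule, and in particular for SBC and SPB C-Tracking,*

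$$\limsup_{\delta\to0}\frac{\mathbb E[\beta_\delta]}{\log(1/\delta)}\le T^*_{bc}(\mu).$$

Appendix A gives the proof. It constructs an integrable time $L$ at which each arm's target is large enough to cover both the worst tracking lag and the samples needed for an accurate estimate. From then on, the play counts dominate the sum of all later target increments, each of which carries almost $B/T^*(\mu)$ units of information. By Eq. (2), these contributions add up in $Z_b$.

**Strength of the bound.** Theorem 2 of [7] assumes $\rho(t)=O(t^\alpha)$ with $\alpha\in[1,e/2]$ and obtains the bound $\alpha T^*_{bc}(\mu)$. It follows from the statement above, as does its version for arbitrary minimizers of the SBC objective [7, Theorem 3]. The constant $1$ agrees with Theorem 1, and was already known without batches [2]. As in [7], the theorem concerns the stopping time. Choosing $\rho$ to make the recommendation $\delta$-correct is a separate question [5, Section 4].

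**Comparison to earlier proofs.** The proofs in [2, 5, 6, 7] show that the arm proportions approach an optimal allocation, and so must study how that allocation depends on the means. We use only the fact that $w^*(\nu)$ is a maximizer.

The analysis in [8] shares this feature and gives explicit finite-confidence bounds, which we do not attempt. It treats single plays, assumes sub-Gaussian arms with means in a compact interval, and requires a self-normalized concentration inequality, a sequence of good events, and estimates of several accumulated errors. Here Chernoff's bound and Eq. (6) replace those three steps.

## 5 Discussion

Asymptotic optimality asks little of batch construction: it suffices never to play an arm that is ahead of its target. Even giving the whole batch to an arbitrary arm with nonnegative deficit is optimal to first order. The time $L$ in our proof is the same for every admissible rule and every $s$, which explains why the switching limit is absent from the bound. For the same reason, the argument cannot rank selection rules at a fixed confidence level, where the experiments of [7] show that large batches with few switches are costly.

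# Appendix

## A The Upper Bound for Admissible Rules

If $T^*(\mu)=\infty$, there is nothing to prove. This includes the case of several best arms, since an arbitrarily small perturbation of $\mu$ then lies in $\mathrm{Alt}(\mu)$. We therefore assume that $T^*(\mu)<\infty$ and that arm $1$ is the unique best arm. We let the sampling continue after $\beta_\delta$, so that all quantities are defined for every $b$.

### A.1 Tracking the Targets

The following argument adapts the one for single plays in [5, Lemma 15] and [3, Lemma 7].

**Lemma 1.** *Under an admissible rule, $N_a(b)\ge\bar w_a(b)-(K-1)B$ for all $a$ and $b$.*

*Proof.* The surplus $N_a(b)-\bar w_a(b)$ starts at $0$. If batch $b$ plays arm $a$, the surplus becomes $c_a-\Delta_a(b)\le B$. Otherwise it does not increase. So all $K$ surpluses are always at most $B$. They sum to zero, so each is at least $-(K-1)B$. ■

### A.2 The Information in One Target Increment

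The formula in the next lemma is [5, Lemma 3]. We include a proof for completeness.

**Lemma 2.** *Let $w\in\mathbb R_+^K$, and let arm $1$ be the unique best arm of $\nu\in I^K$. Put $m_a=(w_1\nu_1+w_a\nu_a)/(w_1+w_a)$, with $m_a=\nu_1$ if both weights vanish. Then*

$$F(w,\nu)=\min_{a\ne1}G_a,\qquad G_a=w_1d(\nu_1,m_a)+w_ad(\nu_a,m_a),$$

*and $F$ is jointly continuous at $(w,\nu)$.*

*Proof.* Replacing both $\nu_1$ and $\nu_a$ by $m_a$ gives an alternative of cost $G_a$. Conversely, any $\lambda\in\mathrm{Alt}(\nu)$ has $\lambda_a\ge\lambda_1$ for some $a\ne1$. Eq. (1) gives

$$d(x,y)=d(x,m)+d(m,y)+(x-m)(\theta(m)-\theta(y)).$$

Apply this with $m=m_a$, and put $q=w_1(\nu_1-m_a)=w_a(m_a-\nu_a)\ge0$. Then

$$w_1d(\nu_1,\lambda_1)+w_ad(\nu_a,\lambda_a)\ \ge\ G_a+q\,(\theta(\lambda_a)-\theta(\lambda_1))\ \ge\ G_a.$$

This proves the formula. Each $G_a$ is continuous where $w_1+w_a>0$. It tends to $0$ as $w_1+w_a\to0$, because $m_a\in[\nu_a,\nu_1]$ keeps the divergences locally bounded. ■

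The next comparison is a qualitative form of the one in [8, Section 3].

**Lemma 3.** *For every $0<r<1/T^*(\mu)$ there is $\eta>0$ with the following property. If $\|\nu-\mu\|\le\eta$, $\|\nu'-\mu\|\le\eta$ and $\epsilon\le\eta$, then $\nu$ and $\nu'$ lie in $I^K$, both have arm $1$ as their unique best arm, and*

$$F(w^\epsilon(\nu),\nu')\ge r.$$

*Proof.* Let $\gamma=(1/T^*(\mu)-r)/2$. Take a closed ball $U\subset I^K$ around $\mu$ on which arm $1$ is the unique best arm. By Lemma 2, $F$ is uniformly continuous on $\Sigma^K\times U$. Choose $\eta$ smaller than both $1/K$ and the radius of $U$, such that $F$ changes by at most $\gamma$ when each argument moves by at most $K\eta$.

The point $(1-K\epsilon)w^*(\nu)+\epsilon\mathbf 1$ is feasible for the projection defining $w^\epsilon(\nu)$, so $\|w^\epsilon(\nu)-w^*(\nu)\|\le K\epsilon\le K\eta$. Also $\|\nu-\nu'\|\le2\eta\le K\eta$. Therefore

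$$F(w^\epsilon(\nu),\nu')\ \ge\ F(w^*(\nu),\nu)-\gamma\ \ge\ F(w^*(\mu),\nu)-\gamma\ \ge\ F(w^*(\mu),\mu)-2\gamma\ =\ r,$$

where the middle inequality holds because $w^*(\nu)$ maximizes $F(\cdot,\nu)$. ■

### A.3 Proof of Theorem 2

Fix $0<r<1/T^*(\mu)$, take $\eta$ from Lemma 3, and choose an integer $b_0$ such that $\epsilon_i\le\eta$ for all $i\ge b_0$.

**Step 1. An integrable time.** Let $M$ be the least $m\ge1$ such that $|\bar X_{a,n}-\mu_a|\le\eta$ for all arms $a$ and all $n\ge m$. The rewards have finite moment generating functions near $0$. Chernoff's bound therefore gives $\kappa>0$ with $\mathbb P(|\bar X_{a,n}-\mu_a|>\eta)\le2e^{-\kappa n}$ for all $a$ and $n$. Hence $\mathbb P(M>m)\le2K\sum_{n\ge m}e^{-\kappa n}$, and

$$L=\max\{b_0,\ (M+KB+K)^2\} \tag{5}$$

has finite expectation. It does not depend on $\delta$.

**Step 2. Linear growth of the statistic.** By Eqs. (3) and (5), $\bar w_a(L)\ge M+KB$. Lemma 1 then gives, for every arm $a$ and every $b\ge L$,

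$$N_a(b)\ \ge\ M+B\sum_{i=L}^{b-1}w_a^{\epsilon_i}(\hat\mu_i). \tag{6}$$

The first term on the right shows that $\|\hat\mu_b-\mu\|\le\eta$ for all $b\ge L$. The second term lets us apply Eq. (2). Using Lemma 2, Eq. (2) and Lemma 3 in turn, we obtain

$$Z_b\ \ge\ F(N(b),\hat\mu_b)\ \ge\ B\sum_{i=L}^{b-1}F\big(w^{\epsilon_i}(\hat\mu_i),\hat\mu_b\big)\ \ge\ rB\,(b-L)\qquad\text{for all }b\ge L. \tag{7}$$

**Step 3. Crossing the threshold.** Fix $0<\xi<rB$. By the assumption on $\rho$, there is a constant $C\ge0$ with $\log\rho(bB)\le\xi b+C$ for all $b\ge1$. Any $b$ satisfying $rB(b-L)>\log(1/\delta)+\xi b+C$ exceeds $L$, and by Eq. (7) has $Z_b$ above the threshold. Thus

$$\beta_\delta\ \le\ 1+\frac{\log(1/\delta)+C+rBL}{rB-\xi}.$$

Since $\mathbb E[L]<\infty$, taking expectations gives

$$\limsup_{\delta\to0}\frac{\mathbb E[\beta_\delta]}{\log(1/\delta)}\le\frac1{rB-\xi}.$$

Let $\xi\downarrow0$ and $r\uparrow1/T^*(\mu)$. The right side tends to $T^*(\mu)/B$, which equals $T^*_{bc}(\mu)$ by Observation 1. ■

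## B Admissibility of SBC and SPB

*Proof of Proposition 1.* Each rule finds a nonnegative vector $x$, with at most $s+1$ nonzero coordinates, that approximates a vector $y$ with the same sum:

- SBC takes $y=\Delta$ and minimizes $\sum_a(y_a-x_a)_+$ over integer $x$.
- SPB takes $y=\Delta_+/\sum_a(\Delta_a)_+$ and minimizes $\sum_a(y_a-x_a)^2$.

Suppose that a minimizer has $x_a>0$ while $\Delta_a<0$. Then $y_a\le0<x_a$. Since the sums agree, some other arm $a'$ has $z=y_{a'}-x_{a'}>0$.

Move all of $x_a$ to $a'$. This preserves the sum and integrality and does not increase the number of nonzero coordinates, so the new vector is feasible. For SBC, the contribution of the two arms falls from $z$ to $(z-x_a)_+$. For SPB, where $y_a=0$, it falls from $x_a^2+z^2$ to $(z-x_a)^2$. Both decreases are strict, which contradicts minimality.

It remains to check the rounding in SPB. The number $R$ of leftover plays is the sum of the fractional parts of $Bx$. Each fractional part is less than $1$, so at least $R$ of them are positive. No leftover play therefore goes to an arm with $x_a=0$. ■

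**Remark.** In [7, Proposition 2], SPB is handled through the claim that it also minimizes the SBC objective. That claim can fail. For $B=2$, $s=1$ and $\Delta=(1.7,\,0.6,\,-0.3)$, SPB rounds $(34/23,\,12/23,\,0)$ to $(1,1,0)$, with objective $0.7$, whereas $(2,0,0)$ achieves $0.6$. Proposition 1 does not need the claim, so the guarantee stated for SPB in [7] stands.
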